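\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Between $1/2$ and $1-1/e$: Maximizing Continuous\\
DR-submodular Functions with Feasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous DR-submodular maximization when the oracle answers only inside the feasible set $\K$. For monotone functions, the known coefficient is $1-1/e$ if $\K$ contains the origin and $1/2$ for a general convex set. We determine the optimal trade-off between these cases. Let $\lambda$ be the least number such that $z\le\lambda x$ for some $z,x\in\K$. We obtain the coefficient $1-2^{-\lambda}e^{\lambda-1}$ with exact or stochastic gradients or values. It exceeds $1/2$ unless $\K$ lies in a hyperplane with a nonnegative normal, and hence on every full-dimensional set. For every $\lambda\in[0,1]$, a larger coefficient requires exponentially many queries. For non-monotone functions over down-closed sets, we show that feasible queries cannot achieve $0.46401$. This is below the coefficient $2\sqrt3-3$ available with unrestricted queries, so the two query models differ there as well.
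\end{abstract}

\section{Introduction}

DR-submodular functions model allocations with diminishing returns. When the objective is measured by deploying an allocation, or learned from bandit feedback, infeasible allocations cannot be evaluated. Pedramfar, Quinn and Aggarwal~\cite{PQA} made this restriction explicit and analyzed a Frank--Wolfe method under it. Their main theorem has four parts:
\begin{itemize}[nosep]
\item[(A)] coefficient $1-1/e$ for monotone functions when $0\in\K$;
\item[(B)] coefficient $1/e$ for non-monotone functions when $\K$ is down-closed;
\item[(C)] coefficient $1/2$ for monotone functions over a general convex set;
\item[(D)] coefficient $(1-\min_{x\in\K}\|x\|_\infty)/4$ for non-monotone functions over a general convex set.
\end{itemize}

Parts (A) and (C) leave a jump. Requiring that one percent of a budget be spent removes the origin from $\K$, and the guarantee falls from $0.632$ to $0.5$. We replace both parts by a single guarantee. Define
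\begin{equation}\label{eq:lambda}
\lambda(\K):=\min\{\lambda\in[0,1]: z\le\lambda x\text{ for some }z,x\in\K\},
\qquad
\alpha(\lambda):=1-2^{-\lambda}e^{\lambda-1}.
\end{equation}
The function $\alpha$ decreases strictly from $\alpha(0)=1-1/e$ to $\alpha(1)=1/2$. For example, $\alpha(0.1)>0.620$, $\alpha(0.5)>0.571$ and $\alpha(0.9)>0.515$. Table~\ref{tab} compares our guarantees with earlier ones.

\begin{table}[h]
\centering\small
\caption{Monotone maximization over a general convex set with feasible queries.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Reference & Appx. & det.\ $\nabla F$ & stoch.\ $\nabla F$ & det.\ $F$ & stoch.\ $F$\\
\hline
\cite{PQA} & $1/2$ & $\tilde O(1/\epsilon)$ & $\tilde O(1/\epsilon^3)$ & $\tilde O(1/\epsilon^3)$ & $\tilde O(1/\epsilon^5)$\\
\cite{HSK,PA24} & $1/2$ & $O(1/\epsilon)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^4)$\\
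This paper & $\alpha(\lambda(\K))$ & $O(1/\epsilon)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^4)$\\
This paper, $\lambda(\K)<1$ & $1/2$ & $O(1/\epsilon)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$\\
\hline
\end{tabular}

\smallskip
The last four columns count oracle calls for additive error $\epsilon$.
\end{table}

Two technical ideas drive the results.
\begin{enumerate}[label=(\roman*)]
\item Continuous greedy started at a feasible point $z_0$ must give up $z_0$ as it proceeds, so its path is not monotone. We show that, until time $\ln2$, the initial value $F(z_0)$ pays for everything given up. After that time the loss is at most a $\lambda$ fraction of the gain.
\item We turn an inequality between two DR-submodular functions into a hard instance. The inequality is needed only at feasible points, and both of our instances violate it outside $\K$.
\end{enumerate}
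Our contributions are the following.

\noindent{\bf 1.} We achieve $\alpha(\lambda(\K))$ for all four oracle types, at the best oracle rates published for the coefficient $1/2$ (Theorems~\ref{T:main} and~\ref{T:complexity}). The same coefficient holds online (Theorem~\ref{T:online}).

\noindent{\bf 2.} We prove that $\alpha(\lambda)$ is optimal for every $\lambda\in[0,1]$ (Theorem~\ref{T:hard}).

\noindent{\bf 3.} In setting (B), we lower the known limit for feasible queries from about $0.47044$ to below $0.46401$. This separates feasible from unrestricted queries (Theorem~\ref{T:sep}).

\paragraph{Related Work:} The coefficient $1-1/e$ for continuous DR-submodular functions is due to Bian et al.~\cite{Bian}, and $1/2$ on general sets is due to Hassani et al.~\cite{HSK}. The rates in the second row of Table~\ref{tab} for value oracles come from~\cite{PA24}. Pedramfar and Aggarwal~\cite{PA26} characterize the worst case for monotone functions with feasible queries, with and without the origin. We claim no novelty for the two endpoint constants. To our knowledge, the curve between them is new. Appendix~\ref{A:related} discusses the non-monotone literature and the origins of our tools.

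\section{Background and Notation}

Vector inequalities are coordinatewise, $x\vee y$ is the coordinatewise maximum, and $\|\cdot\|$ is the Euclidean norm. A $C^1$ function $F$ on a box is \emph{DR-submodular} if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. For a $C^2$ function this means that every Hessian entry is nonpositive. Such a function is concave on each segment with comparable endpoints. If $F$ is also monotone, then for all $y,z\in[0,1]^d$,
\begin{equation}\label{eq:basic}
F(y)\le F(y\vee z)\le F(z)+\ip{\nabla F(z)}{y\vee z-z}\le F(z)+\ip{\nabla F(z)}{y}.
\end{equation}

By the chain rule, the following operations preserve DR-submodularity:
\begin{itemize}[nosep]
\item averaging;
\item composition with an affine map whose linear part is entrywise nonnegative;
\item substituting a concave nondecreasing function for a variable in which $F$ is nondecreasing;
\item applying a concave nondecreasing function to a monotone $F$.
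\end{itemize}

The set $\K\subseteq[0,1]^d$ has diameter $D$. The linear space parallel to its affine hull is $\mathcal L$, and $k=\dim\mathcal L$. We fix $c\in\K$ and $r>0$ such that $c+r\xi\in\K$ for all $\xi\in\mathcal L$ with $\|\xi\|\le1$. We call $\K$ \emph{down-closed} if $0\le y\le x\in\K$ implies $y\in\K$. A maximizer of $F$ on $\K$ is denoted by $z^*$.

\section{Offline Algorithms and Guarantees}

\subsection{Problem Setup}

\begin{assumption}\label{ass}
The function $F:[0,1]^d\to\R_{\ge0}$ is DR-submodular, $G$-Lipschitz and $L$-smooth. The set $\K$ is compact and convex, with at least two points. The oracle answers only on $\K$. Given the past, it returns either an unbiased gradient with variance at most $\sigma_1^2$ or an unbiased value with variance at most $\sigma_0^2$.
\end{assumption}

\subsection{Choice of the Starting Point}

\begin{definition}
A \emph{$\lambda$-anchor} is a pair $z_0,\bar x\in\K$ with $z_0\le\lambda\bar x$, where $\lambda\in[0,1]$.
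\end{definition}

Every point, paired with itself, is a $1$-anchor. A $\lambda(\K)$-anchor exists by compactness. Finding one needs no oracle calls: for fixed $\lambda$ it is a convex feasibility problem, and one can bisect on $\lambda$.

\begin{lemma}\label{L:dual}
We have
\[
\lambda(\K)=\max\Big\{\frac{\min_{x\in\K}\ip ax}{\max_{x\in\K}\ip ax}:\ a\ge0,\ \max_{x\in\K}\ip ax>0\Big\}.
\]
In particular, $\lambda(\K)=0$ exactly when $0\in\K$, and $\lambda(\K)=1$ exactly when $\K$ lies in a hyperplane $\ip ax=b$ with $a\ge0$ and $b>0$.
\end{lemma}

For instance, a budget window $B_1\le\ip ax\le B_2$ in the cube, with $a\ge0$ and $0\le B_1<B_2\le\sum_ia_i$, has $\lambda(\K)=B_1/B_2$.

\subsection{Anchored Frank--Wolfe and Two-State Ascent}

Fix a $\lambda$-anchor and write $\alpha=\alpha(\lambda)$. A \emph{control} is a piecewise constant map $v:[0,1]\to\K$. Its \emph{path} is
\[
z(u)=(1-u)z_0+\int_0^uv(u')\,du'.
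\]
This is a convex combination of feasible points, so it lies in $\K$. We weight time by
\[
w(u)=\begin{cases}(1-\alpha)e^u,&0\le u<\ln2,\\ e^{-(1-\lambda)(1-u)},&\ln2\le u\le1.\end{cases}
\]
The weight is continuous and nondecreasing, with $w(0)=1-\alpha$ and $w(1)=1$. Both algorithms rest on the following inequality.

\begin{lemma}[Path inequality]\label{L:path}
Let $F$ be nonnegative, monotone and DR-submodular, and let $y\in\K$. Put $y(u)=y$ for $u<\ln2$ and $y(u)=(1-\lambda)y+\lambda\bar x$ for $u\ge\ln2$. Then every control satisfies
\[
\alpha F(y)-F(z(1))\le\int_0^1w(u)\ip{\nabla F(z(u))}{y(u)-v(u)}\,du .
\]
\end{lemma}

With exact gradients we choose the control greedily. Algorithm~\ref{alg:fw} is the update that~\cite{PQA} uses in setting (A), started at the anchor. It is projection-free.

\begin{algorithm}[h]
\caption{\textsf{Anchored Frank--Wolfe}}\label{alg:fw}
\begin{algorithmic}[1]
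\FOR{$n=1$ {\bfseries to} $N$}
\STATE Choose $v_n\in\operatorname{argmax}_{v\in\K}\ip{\nabla F(z_{n-1})}{v}$ and set $z_n\gets z_{n-1}+(v_n-z_0)/N$
\ENDFOR
\STATE Output $z_N$
\end{algorithmic}
\end{algorithm}

With the other oracles we learn the control by projected gradient ascent. Lemma~\ref{L:path} has two comparators, so Algorithm~\ref{alg:two} keeps two states.

\begin{algorithm}[h]
\caption{\textsf{Two-State Ascent}}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $N$, contraction $\eta\in[0,1)$, second-moment bound $S^2$
\STATE $x^1,x^2\gets z_0$ and $\gamma\gets\sqrt2D/(S\sqrt N)$
\FOR{$n=1$ {\bfseries to} $N$}
\STATE Let $z_n(\cdot)$ be the path of the control equal to $x^1$ on $[0,\ln2)$ and $x^2$ on $[\ln2,1]$
\STATE Draw $u$ uniformly from $[0,1]$; set $j\gets1$ if $u<\ln2$ and $j\gets2$ otherwise
\STATE Obtain a gradient estimate $g$ at $z_n(u)$
\STATE Replace $x^j$ by the projection of $x^j+\gamma w(u)g$ onto $\K$
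\ENDFOR
\STATE Output $(1-\eta)z_n(1)+\eta(c+r\xi)$, with $n$ uniform in $\{1,\dots,N\}$ and $\xi$ uniform in the unit ball of $\mathcal L$
\end{algorithmic}
\end{algorithm}

With a gradient oracle, take $\eta=0$ and $S^2=G^2+\sigma_1^2$, and let $g$ be the oracle's answer. With a value oracle $\hat F$, take $\eta>0$ and $S^2=k^2\big(G^2+\sigma_0^2/(2\eta^2r^2)\big)$. The estimate at $z$ is then
\begin{equation}\label{eq:est}
g=\frac{(1-\eta)k}{2\eta r}\Big[\hat F\big((1-\eta)z+\eta(c+r\zeta)\big)-\hat F\big((1-\eta)z+\eta(c-r\zeta)\big)\Big]\zeta,
\end{equation}
with $\zeta$ uniform on the unit sphere of $\mathcal L$. Both queried points are feasible.

\subsection{Approximation Guarantees}

\begin{theorem}\label{T:main}
Suppose that Assumption~\ref{ass} holds, $F$ is monotone, and a $\lambda$-anchor is given. Let $\alpha=1-2^{-\lambda}e^{\lambda-1}$. All queries and the output $z$ lie in $\K$, and the following bounds hold.
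\begin{enumerate}[label=(\alph*)]
\item With exact gradients, Algorithm~\ref{alg:fw} makes $N$ queries and
\[
\alpha F(z^*)-F(z)\le\frac{LD^2}{2N}.
\]
\item With stochastic gradients, Algorithm~\ref{alg:two} makes $N$ queries and
\[
\alpha F(z^*)-\E F(z)\le D\sqrt{\frac{2(G^2+\sigma_1^2)}N}.
\]
\item With exact or stochastic values, Algorithm~\ref{alg:two} makes $2N$ queries and
\[
\alpha F(z^*)-\E F(z)\le\alpha\eta\min\{F(z^*),DG\}+kD\sqrt{\frac{2G^2+\sigma_0^2/(\eta r)^2}N}.
\]
\end{enumerate}
\end{theorem}

At $\lambda=0$, part (a) recovers the exact-gradient bound in (A) of~\cite{PQA}. At $\lambda=1$, it gives the coefficient of (C) from an arbitrary starting point and without logarithmic factors. In between, it gives a strictly larger coefficient than (C).

\begin{theorem}\label{T:complexity}
In the setting of Theorem~\ref{T:main}, the number of oracle calls needed for coefficient $\alpha(\lambda)$ and additive error $\epsilon$ is
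\[
\text{\bf det.\ $\nabla F$: }O(1/\epsilon),\qquad
\text{\bf stoch.\ $\nabla F$, det.\ $F$: }O(1/\epsilon^2),\qquad
\text{\bf stoch.\ $F$: }O(1/\epsilon^4).
\]
For each fixed coefficient $\alpha'\in(0,\alpha(\lambda))$, $O(1/\epsilon^2)$ stochastic values suffice. This includes $\alpha'=1/2$ when $\lambda<1$.
\end{theorem}

Both theorems are proved in Appendix~\ref{A:main}.

\subsection{Limits of Feasible Queries}

Here algorithms may be randomized and computationally unbounded. They know $\K$, and each query returns both the exact value and the full gradient. Queries and output must lie in $\K$. In both theorems the objectives satisfy Assumption~\ref{ass} with $G$ and $L$ bounded independently of $d$.

\begin{theorem}\label{T:hard}
For every $\lambda\in[0,1]$ and $\epsilon>0$ there is $c_0>0$ such that, for infinitely many $d$, some polytope $\K\subseteq[0,1]^d$ with $\lambda(\K)=\lambda$ has the following property. For every algorithm making at most $e^{c_0d}$ queries, there is a monotone $F$ with $F(z^*)\ge1$ on which the output satisfies
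\[
\E F(z)\le\big(1-2^{-\lambda}e^{\lambda-1}+\epsilon\big)F(z^*).
\]
\end{theorem}

\begin{theorem}\label{T:sep}
Let
\[
\theta=\frac2{e+1},\qquad \beta_{\rm f}=\frac{2(1+\sqrt\theta)}{(2+\sqrt\theta)^2}=0.464004\ldots
\]
For every $\epsilon>0$ there is $c_0>0$ such that, for infinitely many $d$, some down-closed polytope $\K\subseteq[0,1]^d$ has the following property. For every algorithm making at most $e^{c_0d}$ queries, there is a possibly non-monotone $F$ with $F(z^*)\ge1$ on which $\E F(z)\le(\beta_{\rm f}+\epsilon)F(z^*)$.
\end{theorem}

Aggarwal and Du~\cite[Theorem~6.3]{AD} obtain the coefficient $2\sqrt3-3-\epsilon$ over down-closed sets with polynomially many queries in the cube. The comparison with Theorem~\ref{T:sep} is exact. The function $2(1+x)/(2+x)^2$ decreases for $x>0$ and equals $2\sqrt3-3$ at $x=\sqrt3-1$. Moreover, $\sqrt\theta>\sqrt3-1$ is equivalent to $e<1+\sqrt3$, which is true. Thus $\beta_{\rm f}<2\sqrt3-3$, and infeasible queries are strictly helpful even on down-closed sets. The two theorems are proved in Appendices~\ref{A:hide}--\ref{A:sep}.

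\section{Online DR-submodular Optimization}

The $\alpha$-regret of actions $p_1,\dots,p_T\in\K$ against rewards $F_1,\dots,F_T$ is
\[
\alpha\max_{y\in\K}\sum_nF_n(y)-\E\sum_nF_n(p_n).
\]
In the stochastic setting all $F_n$ equal one unknown $F$. The learner then observes a noisy gradient (semi-bandit feedback) or a noisy value (bandit feedback) at the point it plays.

\begin{theorem}\label{T:online}
Let the rewards be monotone and satisfy Assumption~\ref{ass}, and let a $\lambda$-anchor be given.
\begin{enumerate}[label=(\alph*)]
\item Against any sequence fixed in advance, one feasible stochastic gradient query per round gives $\alpha(\lambda)$-regret at most $D\sqrt{2(G^2+\sigma_1^2)T}$.
\item In the stochastic setting, the $\alpha(\lambda)$-regret is $O(T^{2/3})$ under semi-bandit feedback and $O(T^{4/5})$ under bandit feedback. For fixed $\alpha'\in(0,\alpha(\lambda))$, the $\alpha'$-regret under bandit feedback is $O(T^{2/3})$.
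\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{A:main}.

\section{Conclusion}

With feasible queries, the optimal coefficient for monotone functions moves continuously from $1-1/e$ to $1/2$, along the curve $1-2^{-\lambda}e^{\lambda-1}$. For non-monotone functions over down-closed sets, restricting the queries strictly lowers the optimal coefficient.

{\bf Limitations:} Theorem~\ref{T:hard} concerns the worst set with a given $\lambda(\K)$, and particular sets may be easier. The worst case over all convex sets remains $1/2$. Algorithm~\ref{alg:two} uses projections and needs bounds on $G$ and the noise. We give no new algorithm for settings (B) and (D), and we do not claim that $\beta_{\rm f}$ is tight.

\appendix

\section{Details of Related Works}\label{A:related}

\paragraph{Non-monotone functions.} The coefficient in (D) is optimal~\cite{MF}. In setting (B), Buchbinder and Feldman~\cite{BF} reached $0.401$, and Aggarwal and Lu~\cite{ALb} obtained $0.4013$ with feasible queries. With queries anywhere in the cube, the coefficient rose to $4/9$~\cite{ALa} and then to $2\sqrt3-3$~\cite{AD}. Chen et al.~\cite{Chen} characterized the optimal constant in that model. The limit $0.478$ of~\cite{OV} has been lowered to about $0.47044$~\cite{ALa}. That bound allows infeasible queries, and it is the best limit we know of for feasible ones.

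\paragraph{Origins of the tools.} Weighting gradients along a path is the boosting idea of~\cite{Zhang}. Reducing such an inequality to online linear optimization~\cite{Zin} follows~\cite{PA24}. Estimator~\eqref{eq:est} combines spherical smoothing~\cite{FKM} with the contraction toward a relative interior point used in~\cite{PQA}.

The lower bounds follow Vondr\'ak's symmetry-gap method~\cite{Von}. Lemma~\ref{L:hide} is a one-sided, local relative of the first-order balance condition of~\cite{Chen}. The instance in Appendix~\ref{A:sep} builds on the directed cuts of~\cite{OV} and on the test functions $z_1(1-z_2)$ and $z_2(1-z_3z_4)$ of~\cite[Theorem~3.4]{AD}. It adds an interaction that can be hidden only at feasible points.

\section{Proofs of Lemmas~\ref{L:dual} and~\ref{L:path}}

\begin{proof}[Proof of Lemma~\ref{L:dual}]
Fix $\lambda\in[0,1]$. There is no $\lambda$-anchor exactly when the compact convex set $\K-\lambda\K$ misses the nonpositive orthant. By strict separation, this happens exactly when some $a\ge0$ satisfies $\min_\K\ip a\cdot>\lambda\max_\K\ip a\cdot$. Hence $\lambda(\K)$ is the supremum of the stated ratios.

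Discard the coordinates that vanish on $\K$ and normalize $a$ to the simplex. The denominator is then positive and the ratio is continuous, so the supremum is attained. This gives the statement about $\lambda(\K)=1$. The statement about $\lambda(\K)=0$ is immediate from~\eqref{eq:lambda}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:path}]
Write
\[
f(u)=F(z(u)),\qquad g(u)=\nabla F(z(u))\ge0,\qquad R(u)=\ip{g(u)}{y(u)-v(u)}.
\]
Except at finitely many times, $f'=\ip g{v-z_0}$. By~\eqref{eq:basic}, $\ip gy\ge F(y)-f$.

Let $\psi(u)=\ip{\nabla F((1-u)z_0)}{z_0}$. This function is nonnegative by monotonicity and nondecreasing by DR-submodularity. Its integral over $[0,1]$ is $F(z_0)-F(0)\le F(z_0)$. Since $z(u)\ge(1-u)z_0$, we have $\ip{g(u)}{z_0}\le\psi(u)$. Hence
\[
f'\ge F(y)-f-\psi-R\qquad\text{for }u<\ln2 .
\]
For later times we use $z_0\le\lambda\bar x$ instead:
\[
f'\ge\ip g{v-\lambda\bar x}=(1-\lambda)\ip gy-R\ge(1-\lambda)(F(y)-f)-R\qquad\text{for }u>\ln2 .
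\]
We have $w'=w$ on the first interval and $w'=(1-\lambda)w$ on the second. Therefore
\[
(wf)'\ge w'F(y)-wR-w\psi\,\mathbf 1_{u<\ln2}.
\]
Integrating over $[0,1]$ gives
\begin{equation}\label{eq:integrated}
f(1)\ge\alpha F(y)-\int_0^1wR\,du+(1-\alpha)\Big(F(z_0)-\int_0^{\ln2}e^u\psi(u)\,du\Big).
\end{equation}
Finally, $\int_0^{\ln2}(e^u-1)\,du=1-\ln2$, and $\psi$ is nondecreasing. So
\[
\int_0^{\ln2}(e^u-1)\psi(u)\,du\le(1-\ln2)\,\psi(\ln2)\le\int_{\ln2}^1\psi(u)\,du .
\]
Thus $\int_0^{\ln2}e^u\psi\le\int_0^1\psi\le F(z_0)$, and the last term of~\eqref{eq:integrated} is nonnegative.
\end{proof}

\section{Proofs of Theorems~\ref{T:main}, \ref{T:complexity} and~\ref{T:online}}\label{A:main}

\begin{proof}[Proof of Theorem~\ref{T:main}]
(a) Let the control equal $v_n$ on $[(n-1)/N,n/N)$. Its path satisfies $z(n/N)=z_n$, so all iterates are feasible. Take $y=z^*$. On the $n$th interval, $\ip{\nabla F(z_{n-1})}{y(u)-v_n}\le0$, because $y(u)\in\K$. Also $\|z(u)-z_{n-1}\|\le D(u-(n-1)/N)$. Smoothness gives
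\[
\ip{\nabla F(z(u))}{y(u)-v_n}\le LD^2\Big(u-\frac{n-1}N\Big).
\]
Since $0<w\le1$, Lemma~\ref{L:path} bounds the error by $N\cdot LD^2/(2N^2)$.

(b) Let $X_n\in\K^2$ be the pair of states at the start of iteration $n$, and let
\[
X^*=\big(z^*,\,(1-\lambda)z^*+\lambda\bar x\big)\in\K^2 .
\]
Let $H_n\in\R^{2d}$ equal $w(u)g$ in block $j$ and zero in the other block. Then $\E\|H_n\|^2\le S^2$. The conditional expectation of $\ip{H_n}{X^*-X_n}$ given the past is the integral in Lemma~\ref{L:path} for the path $z_n(\cdot)$. Projections are nonexpansive, so
\[
\|X_{n+1}-X^*\|^2\le\|X_n-X^*\|^2-2\gamma\ip{H_n}{X^*-X_n}+\gamma^2\|H_n\|^2 .
\]
Summing and using $\|X_1-X^*\|^2\le2D^2$, we obtain
\begin{equation}\label{eq:oga}
\sum_{n=1}^N\big(\alpha F(z^*)-\E F(z_n(1))\big)\le\frac{D^2}\gamma+\frac{\gamma NS^2}2=DS\sqrt{2N}.
\end{equation}
Divide by $N$.

(c) Define $F_\eta(z)=\E F((1-\eta)z+\eta(c+r\xi))$, with $\xi$ uniform in the unit ball of $\mathcal L$. Since $c+r\xi\in\K$, this function is defined on the whole cube. It is nonnegative, monotone and DR-submodular.

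By the divergence theorem in $\mathcal L$, the mean of~\eqref{eq:est} is the projection of $\nabla F_\eta(z)$ onto $\mathcal L$. This projection suffices, because Lemma~\ref{L:path} pairs gradients only with vectors of $\mathcal L$. The bracket in~\eqref{eq:est} has second moment at most $4\eta^2r^2G^2+2\sigma_0^2$, so $\E\|g\|^2\le S^2$. Hence~\eqref{eq:oga} holds for $F_\eta$, with the same comparator $z^*$.

The expected value of $F$ at the output is $N^{-1}\sum_n\E F_\eta(z_n(1))$. The Lipschitz bound gives $F_\eta(z^*)\ge F(z^*)-\eta DG$. Monotonicity, concavity on the segment $[0,z^*]$ and $F(0)\ge0$ give
\[
F_\eta(z^*)\ge F((1-\eta)z^*)\ge(1-\eta)F(z^*).
\]
Combining these bounds with~\eqref{eq:oga} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:complexity}]
The gradient cases follow from parts (a) and (b) of Theorem~\ref{T:main}. In part (c), take $\eta=\Theta(\epsilon)$. The second term is then $O(N^{-1/2})$ if $\sigma_0=0$ and $O(\epsilon^{-1}N^{-1/2})$ otherwise. For a fixed $\alpha'<\alpha$, take the constant $\eta=1-\alpha'/\alpha$. The first term is then at most $(\alpha-\alpha')F(z^*)$, and the second is $O(N^{-1/2})$.
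\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:online}]
(a) Run Algorithm~\ref{alg:two} with $N=T$ and $\eta=0$. In round $n$, play $z_n(1)$ and query $F_n$. The comparators in Lemma~\ref{L:path} depend only on $y$ and the anchor. So the proof of~\eqref{eq:oga} applies with $F_n$ in its $n$th term and the best fixed point in place of $z^*$.

(b) Use explore-then-commit, as in~\cite{PQA}: play the first $T_0$ queries of Algorithm~\ref{alg:two}, and then repeat its output. Each exploration round costs at most $DG$. By Theorem~\ref{T:complexity}, each later round costs $O(T_0^{-1/4})$ for bandit feedback at coefficient $\alpha(\lambda)$, and $O(T_0^{-1/2})$ in the other two cases. Take $T_0=\Theta(T^{4/5})$ and $T_0=\Theta(T^{2/3})$, respectively.
\end{proof}

\section{Hiding an Optimal Solution}\label{A:hide}

Notation in the remaining appendices is local. The variable $s$ will be the average of a query over a small hidden set, and $b$ will measure its mass on the rest of that block. The next lemma interpolates between a visible function $U$ at $s=0$ and a hidden function $V$ at $s=1$. For small $s$, the interpolation reveals only $s+b$ wherever $V-U\le\partial_tU$.

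\begin{lemma}\label{L:hide}
Let $U(t,Y)$ and $V(t,Y)$ be smooth, nonnegative and DR-submodular on $[0,\infty)\times[0,1]^q$, and independent of $t$ for $t\ge2$. Suppose that $\Gamma=V-U$ is nonincreasing in every variable. Let $\ell$ be a linear form with positive coefficients, let $\delta>0$, and put
\[
R(t,Y)=\delta\big(8-e^{-\ell(Y)}-e^{-\ell(Y)-t}\big)\in[6\delta,8\delta].
\]
Then there are $\eta>0$ and a smooth DR-submodular function $J(s,b,Y)$ on $[0,1]\times[0,\infty)\times[0,1]^q$, with bounded first and second derivatives, such that:
\begin{enumerate}[label=(\roman*)]
\item $0\le J(s,b,Y)-(1-s)U(b,Y)-sV(b,Y)\le9\delta$;
\item $J(s,b,Y)=(U+R)(s+b,Y)$ whenever $s<\eta$ and $(\Gamma-\partial_tU)(s+b,Y)<2\delta$;
\item if $U$ and $V$ are monotone and $\Gamma\ge5\delta$, then $J$ is monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P=\partial_tU$, which is nonincreasing in every variable. Choose a smooth convex function $\phi$ with $\phi(u)=0$ for $u\le-2\delta$ and $\phi(u)=u+\delta$ for $u\ge0$. Then $0\le\phi'\le1$ and $\phi(u)\ge u+\delta$ everywhere. Let $\Delta=\phi(\Gamma-5\delta-P)$. We have
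\begin{equation}\label{eq:softmax}
P+\Delta\ge\Gamma-4\delta,\qquad \nabla(P+\Delta)=(1-\phi')\nabla P+\phi'\nabla\Gamma\le0 .
\end{equation}

For small $\eta$, choose a smooth nonincreasing function $\omega$ equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,1]$. Set
\[
\rho(s)=\int_0^s\omega,\qquad \sigma(s)=s-\rho(s),\qquad \tau(s)=\rho(1)-\rho(s).
\]
Thus $0\le\rho,\tau\le2\eta$ and $0\le\sigma\le1$. Define
\[
J_0=U(b+\rho(s),Y)+\sigma(s)\big(\Gamma(b,Y)-5\delta\big)-\tau(s)\Delta(b,Y),
\qquad J=J_0+R(s+b,Y).
\]
Below, functions without displayed arguments are evaluated at $(b,Y)$. The constants in $O(\eta)$ depend on $U,V,\delta$ but not on $\eta$. They are uniform because $U$ and $V$ do not depend on $t$ beyond $2$.

We have $J_0=(1-s)U+sV-5\delta\sigma+O(\eta)$, which gives (i) for small $\eta$.

Under the conditions of (ii), $\rho=s$ and $\sigma=0$. For small $\eta$ we also have $(\Gamma-P)(b,Y)<3\delta$, so $\Delta=0$. This gives (ii).

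To prove DR-submodularity, let $i,j$ range over $b$ and the coordinates of $Y$. Then
\begin{align*}
\partial_{ij}J_0&=(1-\sigma)\partial_{ij}U+\sigma\,\partial_{ij}V+O(\eta),\\
\partial_sJ_0&=\Gamma-5\delta+\omega B,\qquad\text{where }B:=P(b+\rho,Y)+\Delta-\Gamma+5\delta,\\
\partial_{si}J_0&=\omega\,\partial_i(P+\Delta)+(1-\omega)\partial_i\Gamma+O(\eta),\\
\partial_{ss}J_0&=\omega'B+\omega^2\,\partial_tP(b+\rho,Y).
\end{align*}
By~\eqref{eq:softmax}, $B\ge\delta-O(\eta)\ge0$. Hence $\partial_{ss}J_0\le0$, and every other Hessian entry of $J_0$ is at most $O(\eta)$. When $b\ge2$, these errors vanish except in entries with both indices in $Y$.

The function $R(s+b,Y)$ is DR-submodular. Its Hessian entries are bounded above by a negative constant, independent of $\eta$, when $b\le2$ or when both indices are in $Y$. So $J$ is DR-submodular for small $\eta$.

For (iii), we have $\partial_sJ_0\ge\Gamma-5\delta\ge0$ and $\partial_iJ_0=(1-\sigma)\partial_iU+\sigma\partial_iV+O(\eta)$. The error vanishes when $i=b$ and $b\ge2$. In all other cases $\partial_iR$ is bounded below by a positive constant and absorbs it.
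\end{proof}

\begin{lemma}\label{L:couple}
Let $F$ be a random $C^1$ function on the cube with $0\le F\le M$, and let $F_0\ge0$ be a fixed $C^1$ function. Suppose that for each fixed $x\in\K$, with probability at least $1-p$, the functions $F$ and $F_0$ coincide on a neighborhood of $x$ in the cube. Then the output $z\in\K$ of any algorithm making at most $Q$ feasible queries satisfies
\[
\E F(z)\le\max_\K F_0+(Q+1)pM .
\]
\end{lemma}

\begin{proof}
Fix the algorithm's random bits and run it on $F_0$. Its queries and output are at most $Q+1$ points, chosen independently of $F$. With probability at least $1-(Q+1)p$, the two functions have the same value and gradient at all these points. On that event the run on $F$ is identical, and its output has value at most $\max_\K F_0$.
\end{proof}

We also use Hoeffding's inequality for sampling without replacement~\cite{Hoef}. The average of $m$ numbers sampled from a population in $[0,1]$ differs from the population mean by at least $\zeta$ with probability at most $2e^{-2m\zeta^2}$.

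\section{Proof of Theorem~\ref{T:hard}}\label{A:hard}

\paragraph{A function of two variables.} For $t,\xi\ge0$, define
\[
a(t)=\frac\lambda2+(1-\lambda)\max\Big\{e^{-t},\frac12\Big\},\qquad
g(t,\xi)=\frac\xi2+\int_0^ta(t')\,dt' .
\]
Let $u=\Psi\circ g$, where $\Psi(x)=x$ for $x\le\frac12$ and $\Psi(x)=1-\frac12e^{1-2x}$ for $x\ge\frac12$. The function $g$ is monotone and DR-submodular, and $\Psi$ is $C^1$, concave and increasing. So $u$ is $C^1$, monotone and DR-submodular, with $0\le u<1$.

We claim that on $\mathcal T=\{(t,\xi):0\le t\le1,\ \lambda(1-t)\le\xi\le1-t\}$,
\begin{equation}\label{eq:triangle}
u\le\alpha(\lambda)\qquad\text{and}\qquad 1-u\le\partial_tu .
\end{equation}

For the first claim, $\int_0^\infty(a-\frac12)=\frac12(1-\lambda)(1-\ln2)$ and $t+\xi\le1$. Hence $2g-1\le(1-\lambda)(1-\ln2)$, and
\[
u\le1-\tfrac12e^{-(1-\lambda)(1-\ln2)}=\alpha(\lambda).
\]

For the second claim, suppose first that $g\ge\frac12$. Then $\partial_tu=2(1-u)a(t)\ge1-u$. Suppose next that $g<\frac12$. On the lower edge of $\mathcal T$,
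\[
g(t,\lambda(1-t))=\begin{cases}1-a(t),&t\le\ln2,\\ \frac12+\frac12(1-\lambda)(t-\ln2),&t\ge\ln2.\end{cases}
\]
Since $g$ increases with $\xi$, we must have $t<\ln2$, and $1-u=1-g\le a(t)=\partial_tu$. This proves~\eqref{eq:triangle}.

\paragraph{Smoothing.} Fix $0<\delta<e^{-7}/10$. Let $\vartheta$ be smooth, concave and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Let $(\nu_1,\nu_2)$ have a smooth density with compact support in $(0,1)^2$. For small $\kappa\in(0,1)$, put
\[
U(t,\xi)=\E\,u(\vartheta(t)+\kappa\nu_1,\ \xi+\kappa\nu_2),\qquad V\equiv1,\qquad \xi\in[0,1].
\]
Then $U$ is smooth, monotone and DR-submodular. The arguments of $u$ lie in $[0,3]\times[0,2]$, where $g\le4$. So $\Gamma=1-U\ge e^{-7}/2\ge5\delta$. As $\kappa\to0$, $U$ and $\partial_tU$ converge to $u$ and $\partial_tu$ uniformly on $\mathcal T$. Choose $\kappa$ so that
\[
U\le\alpha(\lambda)+\delta\quad\text{and}\quad\Gamma-\partial_tU\le\delta\qquad\text{on }\mathcal T .
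\]
Lemma~\ref{L:hide}, with $Y=\xi$ and $\ell(\xi)=\xi$, provides $\eta$ and a monotone $J$.

\paragraph{The instance.} For large $n$, let $m=\lfloor\eta n/2\rfloor$ and $d=n+1$. Write $t(x)=m^{-1}\sum_{i=1}^nx_i$, and set
\[
\K=\{(x_0,x_1,\dots,x_n)\in[0,1]^d:(t(x),x_0)\in\mathcal T\}.
\]
Both $(\lambda,0,\dots,0)$ and $(1,0,\dots,0)$ belong to $\K$, and $\lambda\le t(x)+x_0\le1$ on $\K$. By Lemma~\ref{L:dual}, $\lambda(\K)=\lambda$.

Choose a uniformly random $m$-subset $S\subseteq\{1,\dots,n\}$. Put $s(x)=m^{-1}\sum_{i\in S}x_i$ and $b(x)=t(x)-s(x)$, and define
\[
F(x)=J(s(x),b(x),x_0),\qquad F_0(x)=(U+R)(t(x),x_0).
\]
The function $F$ is nonnegative, monotone and DR-submodular. Its values and its first two derivatives are bounded independently of $n$, because the linear map $x\mapsto(s,b,x_0)$ has bounded norm. The indicator vector of $S$ is feasible and has value at least $V=1$, by Lemma~\ref{L:hide}(i). In contrast, $\max_\K F_0\le\alpha(\lambda)+9\delta$.

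For fixed $x\in\K$, we have $\E s(x)=m\,t(x)/n\le\eta/2$. So $s(x)<\eta$ except with probability $2e^{-m\eta^2/2}$. On that event the open conditions of Lemma~\ref{L:hide}(ii) hold at $x$, and $F=F_0$ near $x$.

By Lemma~\ref{L:couple}, if $c_0$ is small and $n$ is large, an algorithm with $e^{c_0d}$ queries has expected value at most $\alpha(\lambda)+10\delta$. Some fixed $S$ satisfies the same bound. Taking $\delta\le\epsilon/10$ completes the proof. \qed

\section{Proof of Theorem~\ref{T:sep}}\label{A:sep}

Fix a small $\delta>0$ with $1/\delta$ an integer. Constants in $O(\delta)$ are absolute.

\paragraph{Building blocks.} Let $\mu=1-\theta=(e-1)/(e+1)$, so that $2\mu<1$. For $t\in[0,1]$, put
\[
\Lambda(t)=(1+\mu)(t-1+e^{-t}).
\]
This function is convex and increasing, with
\begin{equation}\label{eq:Lambda}
\Lambda(0)=0,\qquad\Lambda(1)=\theta,\qquad0\le\Lambda'\le2\mu<1,\qquad\Lambda+\Lambda'=(1+\mu)t .
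\end{equation}
Convexity gives $\Lambda(t)\le\theta t$. Since $t-\Lambda(t)$ is increasing, $0\le t-\Lambda(t)\le\mu$.

Choose a smooth even function $\varphi$ that vanishes on $[-\delta,\delta]$, with $0\le\varphi''\le\frac12$ everywhere and $\varphi''=\frac12$ outside $[-2\delta,2\delta]$. For $p,p'\in[0,1]$, put
\[
z=\frac{p+p'}2,\qquad \Pi(p,p')=z^2-\varphi(p-p'),\qquad Q(p')=\Pi(1,p').
\]
Since $pp'=z^2-(p-p')^2/4$, we have $pp'\le\Pi\le\min\{z^2,pp'+\delta\}$. The first derivatives of $\Pi$ are at least $z-|p-p'|/2\ge0$. Its Hessian entries are $\frac12\pm\varphi''\ge0$. Consequently
\[
\max\{\Pi,p'\}\le Q\le1 .
\]

\paragraph{The visible and hidden functions.} For $t,h,\beta,p,p'\in[0,1]$, put $C=2\sqrt\theta\,(z-\Pi)\ge0$ and $H=h+t-ht$, and define
\begin{align*}
U&=C+h(1-\theta\Pi)+(1-h)\big(t-\Lambda(t)\Pi\big),\\
V&=C+(1-\beta)+H\,(1-\mu Q-\theta\Pi).
\end{align*}
Both functions are nonnegative and nondecreasing in $t$. We verify three properties.

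\emph{1. Both are DR-submodular.} The function $C$ is DR-submodular. The function $H$ is nonnegative, nondecreasing and DR-submodular. The function $1-\mu Q-\theta\Pi$ is nonnegative, nonincreasing and DR-submodular in the separate variables $p,p'$. The product of the last two is therefore DR-submodular, and so is $V$.

For $U$, the coefficient of $\Pi$ is nonpositive, which handles the Hessian entries in $p,p'$. The remaining derivatives are $\partial_\beta U=0$ and
\[
\partial_tU=(1-h)(1-\Lambda'\Pi),\qquad\partial_hU=1-t-(\theta-\Lambda)\Pi .
\]
By~\eqref{eq:Lambda}, both are nonincreasing in every variable.

\emph{2. The difference is nonincreasing.} We have
\[
\Gamma=V-U=1-\beta-\mu HQ-(1-h)(\theta t-\Lambda)\Pi .
\]
This is nonincreasing in $\beta$, $p$ and $p'$. Using $0\le\Pi\le Q$ and $\mu+\theta=1$, we also obtain
\begin{align*}
\partial_h\Gamma&=-\mu(1-t)Q+(\theta t-\Lambda)\Pi\le(t-\Lambda-\mu)Q\le0,\\
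\partial_t\Gamma&=-(1-h)\big(\mu Q+(\theta-\Lambda')\Pi\big)\le-(1-h)(1-\Lambda')\Pi\le0 .
\end{align*}

\emph{3. If $\beta=h$ and $p=p'=z\le\frac12$, then $\Gamma\le\partial_tU$.} At such a point $\Pi=z^2$, $Q\ge z$ and $H\ge(1-h)t$. By~\eqref{eq:Lambda}, $\theta t-\Lambda-\Lambda'=-2\mu t$. Therefore
\begin{equation}\label{eq:key}
\partial_tU-\Gamma=\mu HQ-2\mu t(1-h)z^2\ge\mu t(1-h)\,z(1-2z)\ge0 .
\end{equation}
The restriction $z\le\frac12$ is essential here, and it is the constraint that feasible queries will obey.

\paragraph{Applying Lemma~\ref{L:hide}.} Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, concave and nondecreasing, equal to the identity on $[0,1-\delta]$ and constant on $[2,\infty)$. Substitute $\vartheta(t)$ for $t$ and $(1-\delta)h'+\delta\beta$ for $h$. The resulting functions of $t$ and $Y=(h',\beta,p,p')$ retain properties 1 and 2. They retain property 3 for $t\le1-\delta$. Apply Lemma~\ref{L:hide} with $\ell(Y)=h+z$ to obtain $\eta$ and $J$.

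By~\eqref{eq:key} and uniform continuity, there is $\zeta\in(0,\delta)$ such that
\begin{equation}\label{eq:near}
t\le1-\delta,\quad z\le\tfrac12,\quad|\beta-h|<\zeta,\quad|p-p'|<\zeta
\quad\Longrightarrow\quad\Gamma-\partial_tU\le\delta .
\end{equation}

\paragraph{The instance.} Let $n$ be a large multiple of $2/\delta$, and let $m=\lfloor\eta n/2\rfloor$. Split the $d=3n$ coordinates into blocks $I_1,I_2,I_3$ of size $n$. For a point $x$, let $t=m^{-1}\sum_{i\in I_1}x_i$, and let $h$ and $z$ be its averages over $I_2$ and $I_3$. The polytope
\[
\K=\{x\in[0,1]^d:t\le1-\delta,\ z\le\tfrac12\}
\]
is down-closed.

Choose uniformly random subsets $S_j\subseteq I_j$ of sizes $m$, $\delta n$ and $n/2$, respectively. Let $s,\beta,p$ be the averages of $x$ over $S_1,S_2,S_3$. Let $h',p'$ be its averages over $I_2\setminus S_2$ and $I_3\setminus S_3$, and let $b=t-s$. These definitions agree with $h=(1-\delta)h'+\delta\beta$ and $z=(p+p')/2$. Set
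\[
F(x)=J(s,b,h',\beta,p,p').
\]
This function is nonnegative and DR-submodular. Its values and first two derivatives are bounded independently of $n$.

Let $F_0$ be $U+R$ with $\Pi$ replaced by $z^2$. It depends only on $(t,h,z)$, and hence not on the random sets. Fix $x\in\K$. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$,
\[
s<\eta,\qquad|\beta-h|<\zeta,\qquad|p-p'|<\zeta .
\]
On this event $\Pi=z^2$ near $x$. By~\eqref{eq:near} and Lemma~\ref{L:hide}(ii), $F=F_0$ near $x$.

\paragraph{The gap.} The original formula for $U$ is nondecreasing in $t\in[0,1]$. At $t=1$ it does not depend on $h$, because $\Lambda(1)=\theta$. Hence
\[
\max_\K F_0\le\max_z\big\{1+2\sqrt\theta\,z(1-z)-\theta z^2\big\}+8\delta
=\frac{2(1+\sqrt\theta)}{2+\sqrt\theta}+8\delta .
\]

Now consider the point equal to $1-\delta$ on $S_1$, to $1$ on $(I_2\setminus S_2)\cup S_3$, and to $0$ elsewhere. It is feasible, with
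\[
s=h=1-\delta,\qquad b=\beta=p'=0,\qquad p=1,\qquad \Pi=Q\le\delta .
\]
By Lemma~\ref{L:hide}(i), its value is at least $(1-\delta)V(0,Y)\ge2+\sqrt\theta-O(\delta)$.

By Lemma~\ref{L:couple}, for small $c_0$ and large $n$, an algorithm with $e^{c_0d}$ queries has expected value at most
\[
\Big(\frac{2(1+\sqrt\theta)}{(2+\sqrt\theta)^2}+O(\delta)\Big)F(z^*)
\]
for some fixed choice of $S_1,S_2,S_3$. Choosing $\delta$ small in terms of $\epsilon$ completes the proof. \qed

\end{document}
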